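# TRUNCATION STABILIZES SQP: LOCAL SUPERLINEAR CONVERGENCE WITHOUT CONSTRAINT QUALIFICATIONS BY EARLY STOPPING OF AN INTERIOR-POINT SOLVER

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a suitably truncated sequential quadratic programming (SQP) method converges superlinearly on problems for which exact SQP converges only linearly or is not even defined. The subproblems have the usual linearized constraints, and their objective is convexified when necessary. They are passed to an infeasible predictor-corrector interior-point method that is warmstarted near the current iterate and follows the weighted path through its starting point. The solver is stopped when the constraint residual is of order $\rho^q$, where $\rho$ is the current optimality residual and $1<q<2$. For problems with Lipschitz second derivatives, we prove local superlinear convergence under second-order sufficiency alone. The same holds for nonisolated primal solutions under a local error bound and a curvature condition that is automatic for convex problems. No constraint qualification or strict complementarity is needed, and the subproblems may be infeasible. Asymptotically, a subproblem takes at most $C(1+m_0\ln(1/\rho))$ interior-point iterations, where $m_0$ counts the constraints violating strict complementarity at the limit and $C$ does not depend on the problem. If the objective gradient is nonzero at the limit, the full steps eventually pass the Armijo test for the $l_1$-penalty function. Examples show that superlinear convergence can be lost if the constraint residual is required to be $o(\rho^2)$.

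**Key words.** truncated sequential quadratic programming, interior-point method, warmstarting, degenerate constraints, iterative regularization, superlinear convergence

**AMS subject classifications.** 90C30, 90C51, 90C55, 65K05

## 1. Introduction

This paper concerns truncated SQP (tSQP) methods, in which the solver for the quadratic programming (QP) subproblem is stopped before it reaches a solution. Truncation is normally viewed as a source of error, accepted because it saves work. We show that it can also supply the stabilization that SQP lacks on degenerate problems.

The problem under consideration is

$$
\text{minimize } f(x)\quad\text{subject to } g(x)\le 0, \tag{1.1}
$$

where $f:\mathbf R^n\to\mathbf R$ and $g:\mathbf R^n\to\mathbf R^m$ have locally Lipschitz second derivatives. Since no constraint qualification will be used, an equality can be written as two inequalities. This changes neither the linearized feasible set nor the second-order sufficient condition (SOSC).

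Let $L(x,\lambda)=f(x)+\langle\lambda,g(x)\rangle$ and $u=(x,\lambda)$. The set $\mathcal S$ of Karush–Kuhn–Tucker (KKT) points is the zero set of

$$
\rho(u)=\big\|\big(\nabla_xL(u),\ \min\{\lambda,-g(x)\}\big)\big\|. \tag{1.2}
$$

The basic SQP subproblem at $u$ is

$$
\text{minimize } \langle f'(x),p\rangle+\tfrac12\langle\nabla^2_{xx}L(u)p,p\rangle\quad\text{subject to } g(x)+g'(x)p\le0. \tag{1.3}
$$

Our starting point is the work of Izmailov and Solodov [17], who solve the subproblems approximately by an infeasible interior-point (IP) method. They prove local superlinear convergence under SOSC and uniqueness of the multiplier. This matches the hypotheses of Bonnans [2] for exact SQP and improves on [21]. Later inexact methods, such as [3, 6], concentrate on global convergence.

Several questions remain open in [17]. The number of IP iterations per subproblem is not bounded, and the estimates for the solver are shown to be uniform only under uniform strict complementarity. It is conjectured that inexact solutions could provide good interior starting points. Infeasible subproblems and the Maratos effect are treated as separate from truncation, although an example shows that an inexact step can happen to avoid the latter.

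Without a constraint qualification, (1.3) can be infeasible arbitrarily close to a solution. When it is feasible, its multipliers can drift to critical ones, which slows convergence down [18, Chapter 7]. The established remedies change the constraints of the subproblem. Stabilized SQP [28, 12] adds a dual proximal term and converges superlinearly under SOSC alone [8]; see [14] for a recent extension. The methods of [16, 30] pass to an equality-constrained problem. For nonisolated primal solutions, there are regularized Newton methods that need an error bound and monotonicity, at least at the solutions [9, 20], and methods that need an error bound for every smooth piece of the KKT system [10].

The work closest in spirit to ours is that of Wright [29]. It shows that warmstarts and tolerances in an *active-set* QP solver can preserve superlinear convergence, but it assumes the Mangasarian–Fromovitz constraint qualification. The superlinear convergence results for IP methods with dependent constraints in [26, 27] require a constraint qualification and strict complementarity.

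We keep the constraints of (1.3) and prescribe only how the objective is convexified and how the IP solver is started, steered, and stopped. The main result, Theorem 4.4, gives superlinear convergence from all primal-dual points near a KKT point that satisfies either of two hypotheses:

- SOSC, with nothing else; or
- a local error bound for $\mathcal S$ together with the curvature condition (4.3).

The second hypothesis covers nonconvex problems on which SOSC, strict complementarity, and the piecewise error bound all fail (Example 5.3). No localization condition is imposed on the steps. The theorem also bounds the asymptotic cost of a subproblem by a quantity that does not involve $n$, $m$, or any condition number. Theorem 4.5 shows that the resulting trajectory is eventually free of the Maratos effect if $f'\ne0$ at its limit. To our knowledge, these are the first results in which truncation replaces the constraint qualification altogether.

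The mechanism is as follows. Under an error bound, the KKT point nearest to $u$ solves (1.3) up to a residual $O(\rho^2)$. Without a constraint qualification the QP is ill posed, and an exact solver amplifies this residual as it would amplify noise. Theorem 3.2 shows that a warmstarted IP method stays close to the approximate solution as long as it is stopped above the noise level.

Regularization by stopping an inner iteration is a familiar idea for ill-posed equations [15]. That multipliers stay *bounded* when infeasibility and complementarity are reduced at the same rate is due to Mizuno, Todd, and Ye [23] and to Haeser, Hinder, and Ye [11]. We need the stronger fact that they hardly move, even when the QP is infeasible. For other analyses of IP warmstarts, see [31, 5].

Our results are local and assume exact second derivatives and exact arithmetic. The order in Theorem 4.4 can be made arbitrarily close to $6/5$, which is below the quadratic order of stabilized SQP with exactly solved subproblems.

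Section 2 states the method. Section 3 analyzes the IP solver on a single QP, section 4 proves the convergence results, and section 5 gives examples.

Products, quotients, square roots, and minima of vectors are componentwise, and $e=(1,\dots,1)$. The norm $\|\cdot\|$ is Euclidean, and $\|p\|_H^2=\langle Hp,p\rangle$. A subscript $J$ selects the components or rows indexed by $J$.

## 2. The truncated method

### 2.1. Major iterations

Fix exponents $\gamma,q,a$ such that

$$
0<\gamma<1,\qquad 2-\gamma<q<2-\gamma/2,\qquad q+\gamma-2<a<\min\{\gamma,\,q-1\}. \tag{2.1}
$$

Every $q\in(1,2)$ can be completed to such a triple. One example is $(\gamma,q,a)=(3/4,\,8/5,\,2/5)$. Set

$$
\nu_*=\min\{(q+\gamma)/2,\ q-a\}>1 .
$$

At a point $u=(x,\lambda)$ with $\rho=\rho(u)\in(0,1)$, write

$$
W=\nabla^2_{xx}L(u),\qquad G=g'(x),\qquad t=\rho^\gamma,\qquad \tau_*=\rho^{q-\gamma}.
$$

The subproblem is

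$$
\begin{aligned}
&\text{minimize}&&\langle f'(x),p\rangle+\tfrac12\langle Wp,p\rangle+\beta_0\|p\|^2+\beta\|g_J(x)+G_Jp\|^2\\
&\text{subject to}&&g(x)+Gp\le0 .
\end{aligned} \tag{2.2}
$$

The last two terms serve only to make the objective convex, like the augmented Lagrangian Hessian in [17]. We call $(\beta_0,\beta,J)$ *admissible* if

$$
0\le\beta_0\le\rho^a,\qquad W+2\beta_0I+\beta G_J^{\mathrm T}G_J\succeq\rho^aI, \tag{2.3}
$$

and one of the following holds:

- **(I)** $J=\{i\mid\lambda_i\ge t\}$ and $0\le\beta\le\rho^{-a}\ln(1/\rho)$;
- **(II)** no triple of type (I) satisfies (2.3), $J=\{i\mid g_i(x)\ge-t\}$, and $0\le\beta\le\ln(1/\rho)$.

The index sets are estimates of the kind introduced in [7]. Two semidefiniteness tests, with the largest allowed $\beta_0$ and $\beta$, find an admissible triple if one exists. If $W\succeq\rho^aI$, one may take $\beta_0=\beta=0$, and (2.2) is then exactly (1.3).

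**ALGORITHM 2.1 (tSQP).** Choose $u^0=(x^0,\lambda^0)$ with $\rho(u^0)<1$. For $k=0,1,\dots$, perform the following steps with $u=u^k$.

1. If $\rho(u)=0$, stop. Otherwise choose an admissible triple.
2. Apply Algorithm 2.2 below to (2.2), with parameters $t,\tau_*$ and the starting point
$$
p^0=tf'(x),\qquad s^0=-g(x)+2te,\qquad \mu^0=\lambda+2te. \tag{2.4}
$$
3. With its output $(p,s,\mu)$, set $u^{k+1}=(x+p,\mu)$.

Since $\min\{\lambda_i,-g_i(x)\}\ge-\rho\ge-t$, we have $s^0,\mu^0\ge te$. The particular value of $p^0$ matters only in Theorem 4.5; elsewhere any $p^0=O(t)$ would do.

### 2.2. Minor iterations

Consider a possibly infeasible QP

$$
\text{minimize }\langle c,p\rangle+\tfrac12\langle Hp,p\rangle\quad\text{subject to } b+Gp\le0, \tag{2.5}
$$

with $H$ symmetric positive definite. For $z=(p,s,\mu)$, define the affine mapping $R=(R_1,R_2)$ by

$$
R_1(z)=c+Hp+G^{\mathrm T}\mu,\qquad R_2(z)=b+Gp+s,
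$$

and let $R'$ be its linear part.

Let $t>0$, and let $z^0$ satisfy $s^0,\mu^0\ge te$. Put $w=s^0\mu^0$, so that $w_i\ge t^2$. The weighted infeasible path through $z^0$ is given by $R(z)=\tau R(z^0)$ and $s\mu=\tau w$. Its neighborhoods are

$$
\mathcal V(\theta)=\{(\tau,z)\mid 0<\tau\le1,\ s>0,\ \mu>0,\ R(z)=\tau R(z^0),\ \pi(\tau,z)\le\theta\},
$$

where

$$
\pi(\tau,z)=\frac1{\tau t}\left\|\frac{s\mu-\tau w}{\sqrt w}\right\|.
$$

We follow this path by the predictor-corrector scheme of [22]. The proximity measure is of the type used in target-following methods [19].

**ALGORITHM 2.2 (truncated IP solver).** Given $z^0$, $t$, and $\tau_*\in(0,1)$, set $(\tau,z)=(1,z^0)$.

1. *Predictor.* Solve $R'\Delta z=-R(z)$, $\ \mu\Delta s+s\Delta\mu=-s\mu$. Set
$$
\chi=\frac1{\tau t}\left\|\frac{\Delta s\Delta\mu}{\sqrt w}\right\|,\qquad \alpha=\min\left\{\frac1{1+2\sqrt\chi},\ 1-\frac{\tau_*}\tau\right\},
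$$
and replace $(\tau,z)$ by $((1-\alpha)\tau,\ z+\alpha\Delta z)$.
2. *Corrector.* Solve $R'\Delta z=0$, $\ \mu\Delta s+s\Delta\mu=\tau w-s\mu$, and replace $z$ by $z+\Delta z$.
3. If $\tau=\tau_*$, return $z$. Otherwise go to step 1.

*Remark* 2.1. Along the path through (2.4), the constraints are relaxed by an amount of order $\tau t$, while degenerate pairs $(s_i,\mu_i)$ have size $\sqrt\tau\,t$. Stability requires $\tau t\gg\rho^2$, and superlinear progress requires $\sqrt\tau\,t\ll\rho$. These demands are compatible only when $t\to0$, which is why the warmstart is essential.

The weights $w_i$ then range from order $t^2$ to order $t$. Standard complexity bounds for weighted paths deteriorate with the ratio of the weights, so a different analysis is needed.

## 3. The IP solver as a regularization method

We shall repeatedly use the following identity. If $d=(d_p,d_s,d_\mu)$ and $R'd=(r_1,r_2)$, then

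$$
\|d_p\|_H^2-\langle d_s,d_\mu\rangle=\langle r_1,d_p\rangle-\langle r_2,d_\mu\rangle. \tag{3.1}
$$

Also, since $t\le\sqrt{w_i}$, the inequality $\pi(\tau,z)\le\theta$ implies

$$
(1-\theta)\tau w\le s\mu\le(1+\theta)\tau w. \tag{3.2}
$$

The first lemma is the usual predictor-corrector argument. Put $\theta_0=t/(4\min_i\sqrt{w_i})\le1/4$.

**LEMMA 3.1.** *The steps of Algorithm 2.2 are well defined, and $(\tau,z)\in\mathcal V(\theta_0)$ at the start and after every corrector step.*

*Proof.* Let $s,\mu>0$. A solution of the homogeneous Newton system satisfies $\|\Delta p\|_H^2=\langle\Delta s,\Delta\mu\rangle\le0$ by (3.1). Hence $\Delta p=0$, and then $\Delta s=\Delta\mu=0$. Thus the Newton systems are nonsingular.

Initially $\pi=0$. Suppose that $(\tau,z)\in\mathcal V(1/4)$. A predictor step of length $\alpha'\in[0,\alpha]$ gives the products $(1-\alpha')s\mu+\alpha'^2\Delta s\Delta\mu$. The new value of $\pi$ is therefore at most $1/4+\alpha'^2\chi/(1-\alpha')\le1/2$. By (3.2) and continuity, $s$ and $\mu$ stay positive, so the predictor ends in $\mathcal V(1/2)$.

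For the corrector, put $P=\sqrt{\mu/s}\,\Delta s$ and $Q=\sqrt{s/\mu}\,\Delta\mu$. Then $\langle P,Q\rangle\ge0$ by (3.1), and (3.2) yields

$$
\|\Delta s\Delta\mu\|=\|PQ\|\le\tfrac12\|P+Q\|^2=\tfrac12\sum_i\frac{(\tau w_i-s_i\mu_i)^2}{s_i\mu_i}\le\tau t^2\pi^2\le\frac{\tau t^2}4 .
$$

After a corrector step of length $\alpha'\in[0,1]$ we thus have $\pi\le(1-\alpha')/2+\alpha'^2\theta_0\le1/2$. Positivity is again preserved, and the full step ends in $\mathcal V(\theta_0)$. □

The next theorem is the core of the paper. It assumes only that there is a complementary *approximate* solution near the starting point.

**THEOREM 3.2.** *Let $M=\|\mu^0\|_\infty$. Suppose that $\hat z=(\hat p,\hat s,\hat\mu)$ and $\eta\in[0,1]$ satisfy*

$$
\hat s,\hat\mu\ge0,\qquad \hat s\hat\mu=0,\qquad te\le s^0-\hat s\le3te,\qquad te\le\mu^0-\hat\mu\le3te, \tag{3.3}
$$

$$
\|R_1(\hat z)\|_{H^{-1}}\le\eta\sqrt{\tau_*}\,t,\qquad 8\sqrt M\,\|R_2(\hat z)\|\le\eta\,\tau_*t^{3/2}. \tag{3.4}
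$$

*Define*

$$
\Lambda=\eta+\Big(\sum_{i=1}^m\frac t{t+\hat s_i+\hat\mu_i}\Big)^{1/2}.
$$

*Then, for an absolute constant $C$, Algorithm 2.2 stops after at most*

$$
1+\ln(1/\tau_*)\Big/\ln\Big(1+\frac1{C(\sqrt\Lambda+\Lambda^2)}\Big) \tag{3.5}
$$

*iterations. Its output $z$ and the point $\tilde z=\tau_*z^0+(1-\tau_*)\hat z$ satisfy*

$$
\|p-\tilde p\|_H\le C\Lambda\sqrt{\tau_*}\,t, \tag{3.6}
$$

$$
\|\mu-\tilde\mu\|\le C\big(\Lambda\sqrt{Mt}+\Lambda^2t\big), \tag{3.7}
$$

$$
\|\min\{s,\mu\}\|\le C\big(\Lambda\sqrt{\tau_*}+\sqrt m\,\tau_*\big)t, \tag{3.8}
$$

$$
\hat\mu_i|s_i-\tilde s_i|\le C\tau_*t\big(\Lambda\sqrt{t\hat\mu_i}+\Lambda^2t\big),\qquad i=1,\dots,m. \tag{3.9}
$$

*Proof.* Throughout the proof, $C$ denotes absolute constants. Take any $(\tau,z)\in\mathcal V(\theta_0)$ with $\tau\ge\tau_*$, and set

$$
\tilde z=\tau z^0+(1-\tau)\hat z,\qquad \kappa=\sqrt\tau\,t,\qquad\delta=\|R_2(\hat z)\|.
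$$

Since $M\ge t$, condition (3.4) gives

$$
\|R_1(\hat z)\|_{H^{-1}}\le\eta\kappa,\qquad\delta\sqrt{\frac M{\tau t}}\le\frac{\eta\kappa}8,\qquad\frac\delta{\tau t}\le\frac18. \tag{3.10}
$$

Write $(y_i,v_i)$ for $(s_i,\mu_i)$ if $\hat s_i=0$, and for $(\mu_i,s_i)$ otherwise. The same relabeling is used for $z^0$, $\hat z$, $\tilde z$, and all directions. Then $\hat y=0$, and (3.3) implies

$$
t\le y_i^0\le3t,\qquad\tilde y_i=\tau y_i^0,\qquad\hat v_i\le\tilde v_i\le v_i^0\le\hat v_i+3t,\qquad\tilde s_i,\tilde\mu_i\ge\tau t.
$$

Put $\omega_i=\sqrt{t/v_i^0}$. Then $\|\omega\|\le\Lambda$ and $\theta_0\le\Lambda/4$.

*Step 1: comparison of $z$ with $\tilde z$.* Define

$$
\sigma=\sqrt{s\mu},\qquad\tilde\sigma=\sqrt{\tilde s\tilde\mu},\qquad X=\sqrt{\tilde s\mu},\qquad Y=\sqrt{s\tilde\mu}.
$$

We have $\|\sigma-\sqrt{\tau w}\|\le\kappa\,\pi(\tau,z)\le\kappa\Lambda/4$, and

$$
0\le\sqrt{\tau w_i}-\tilde\sigma_i=\sqrt{\tau y_i^0}\Big(\sqrt{v_i^0}-\sqrt{\tilde v_i}\Big)\le\sqrt{3\tau t}\,\frac{3t}{\sqrt{v_i^0}}=\sqrt{27}\,\kappa\omega_i .
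$$

Hence

$$
\|\sigma-\tilde\sigma\|\le6\Lambda\kappa. \tag{3.11}
$$

The equality $XY=\sigma\tilde\sigma$ has two consequences. The first is

$$
-\langle s-\tilde s,\mu-\tilde\mu\rangle=\|X-Y\|^2-\|\sigma-\tilde\sigma\|^2. \tag{3.12}
$$

The second is that the interval with endpoints $X_i,Y_i$ meets the interval with endpoints $\sigma_i,\tilde\sigma_i$, since both contain the common geometric mean. Therefore *any two of the numbers $X_i,Y_i,\sigma_i,\tilde\sigma_i$ differ by at most*

$$
\ell_i=|X_i-Y_i|+|\sigma_i-\tilde\sigma_i|.
$$

Since $\mu_i-\tilde\mu_i=(X_i^2-\tilde\sigma_i^2)/\tilde s_i$ and $s_i-\tilde s_i=(Y_i^2-\tilde\sigma_i^2)/\tilde\mu_i$, it follows that

$$
|\mu_i-\tilde\mu_i|\le2\ell_i\sqrt{\frac M{\tau t}}+\frac{\ell_i^2}{\tau t},\qquad
|s_i-\tilde s_i|\le2\ell_i\sqrt{\frac{\tilde s_i}{\tilde\mu_i}}+\frac{\ell_i^2}{\tilde\mu_i}. \tag{3.13}
$$

Apply (3.1) to $d=z-\tilde z$, for which $R'd=-(1-\tau)R(\hat z)$. Using (3.10)–(3.13) and $\frac12\|\ell\|^2\le\|X-Y\|^2+\|\sigma-\tilde\sigma\|^2$, we obtain

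$$
\begin{aligned}
\|d_p\|_H^2+\tfrac12\|\ell\|^2&\le2\|\sigma-\tilde\sigma\|^2+\eta\kappa\|d_p\|_H+\delta\|d_\mu\|\\
&\le72\Lambda^2\kappa^2+\eta\kappa\|d_p\|_H+\tfrac14\eta\kappa\|\ell\|+\tfrac18\|\ell\|^2 .
\end{aligned}
$$

As $\eta\le\Lambda$, this gives

$$
\|p-\tilde p\|_H+\|\ell\|\le C\Lambda\kappa. \tag{3.14}
$$

*Step 2: the output estimates.* We derive (3.6)–(3.9) with $\tau$ in place of $\tau_*$. Estimates (3.6) and (3.7) follow at once from (3.13) and (3.14). If $\hat\mu_i>0$, then $\tilde s_i\le3\tau t$ and $\tilde\mu_i\ge\hat\mu_i$, so the second inequality in (3.13) gives (3.9). If $\hat\mu_i=0$, then (3.9) is trivial.

Let $Z_i=\sqrt{y_i\tilde v_i}$, which is one of $X_i,Y_i$. If $\tilde\sigma_i\le\ell_i$, then $\min\{s_i,\mu_i\}\le\sigma_i\le2\ell_i$. Otherwise $y_i/\tilde y_i=Z_i^2/\tilde\sigma_i^2\le4$, so that $y_i\le12\tau t$. This proves (3.8).

*Step 3: the predictor direction.* Let $\Delta z$ be the predictor direction at $z$, so that $\Delta y_i/y_i+\Delta v_i/v_i=-1$. Set

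$$
\xi_i=\sigma_i\frac{\Delta v_i}{v_i},\qquad\zeta_i=\sigma_i\frac{v_i-\hat v_i}{v_i}.
$$

Now let $d=z+\Delta z-\hat z$. Then $R'd=-R(\hat z)$, and

$$
(d_y)_i=-\frac{y_i}{\sigma_i}\,\xi_i,\qquad(d_v)_i=\frac{v_i}{\sigma_i}\,(\xi_i+\zeta_i).
$$

Thus $-\langle d_s,d_\mu\rangle=\langle\xi,\xi+\zeta\rangle$. From (3.1) and $\eta\kappa\|d_p\|_H-\|d_p\|_H^2\le\eta^2\kappa^2/4$, we get

$$
\|\xi\|^2\le\|\xi\|\|\zeta\|+\tfrac14\eta^2\kappa^2+\delta\max_i\frac{\mu_i}{\sigma_i}\,\big(\|\xi\|+\|\zeta\|\big). \tag{3.15}
$$

To estimate the right-hand side, note that (3.2) gives

$$
\tfrac12\kappa\le\tfrac12\sqrt{\tau t\mu_i^0}\le\sigma_i\le2\sqrt{\tau tv_i^0}.
$$

Put $\phi_i=1-\hat v_i/\tilde v_i$, so that $0\le\phi_i\le\min\{1,3t/v_i^0\}$. Since $Z_i^2/\sigma_i^2=\tilde v_i/v_i$,

$$
\zeta_i=(1-\phi_i)\frac{\sigma_i^2-Z_i^2}{\sigma_i}+\phi_i\sigma_i,\qquad\text{and so}\qquad|\zeta_i|\le2\ell_i+\frac{2\ell_i^2}\kappa+6\kappa\omega_i .
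$$

By (3.14), $\|\zeta\|\le C(\Lambda+\Lambda^2)\kappa$. Next,

$$
\mu_i=\frac{X_i^2}{\tilde s_i}\le2\tilde\mu_i+\frac{2\ell_i^2}{\tau t}\le2\mu_i^0+C\Lambda^2t\le C(1+\Lambda^2)\mu_i^0 .
$$

Using (3.10) and $\eta\le\min\{1,\Lambda\}$, we conclude that

$$
\delta\,\frac{\mu_i}{\sigma_i}\le C(1+\Lambda^2)\,\delta\sqrt{\frac M{\tau t}}\le C(\Lambda+\Lambda^2)\kappa .
$$

Inserting both bounds into (3.15) yields $\|\xi\|\le C(\Lambda+\Lambda^2)\kappa$.

*Step 4: the iteration count.* We have $\Delta s_i\Delta\mu_i=-\xi_i(\sigma_i+\xi_i)$. Since $\sigma_i\le2\sqrt{\tau w_i}$ and $\sqrt{w_i}\ge t$,

$$
\chi\le2\|\xi\|/\kappa+\|\xi\|^2/\kappa^2\le C(\Lambda+\Lambda^4).
$$

By Lemma 3.1, this holds at every predictor step. Every iteration except the last divides $\tau$ by $1+1/(2\sqrt\chi)$, which proves (3.5). The output belongs to $\mathcal V(\theta_0)$ with $\tau=\tau_*$, so Step 2 applies to it. □

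The sum in the definition of $\Lambda$ is a smoothed count of the degenerate pairs of $\hat z$. In particular, $\Lambda\le1+\sqrt m$.

## 4. Local convergence

Fix $\bar u=(\bar x,\bar\lambda)\in\mathcal S$. Let

$$
A=\{i\mid g_i(\bar x)=0\},\qquad A_+=\{i\mid\bar\lambda_i>0\},
$$

and let $\mathcal C=\{\xi\mid g_A'(\bar x)\xi\le0,\ g'_{A_+}(\bar x)\xi=0\}$ be the critical cone. We use either of two hypotheses.

**(A)** SOSC holds: $\langle\nabla^2_{xx}L(\bar u)\xi,\xi\rangle>0$ for all $\xi\in\mathcal C\setminus\{0\}$.

Let $\mathcal M(\bar x)$ be the set of multipliers associated with $\bar x$. It is known that (A) implies, without any constraint qualification,

$$
\|x-\bar x\|+\operatorname{dist}(\lambda,\mathcal M(\bar x))=O(\rho(u))\quad\text{as }u\to\bar u; \tag{4.1}
$$

see [13, 9] or [18, section 1.3].

**(B)** The error bound

$$
\operatorname{dist}(u,\mathcal S)=O(\rho(u))\quad\text{as }u\to\bar u \tag{4.2}
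$$

holds, and there is $\Gamma\ge0$ such that, for all $\hat u=(\hat x,\hat\lambda)\in\mathcal S$ near $\bar u$,

$$
\langle\nabla^2_{xx}L(\hat u)\xi,\xi\rangle\ge-\Gamma\|\xi\|\,\|g'_{A_+}(\hat x)\xi\|\qquad\forall\,\xi\in\mathbf R^n. \tag{4.3}
$$

### 4.1. Preliminary results

Condition (4.3) is a uniform version of positive semidefiniteness on the null space of the strongly active constraints. The following proposition gives three sufficient conditions for it.

**PROPOSITION 4.1.** *Condition (4.3) holds in each of the following cases:*

(i) *$f$ and all $g_i$ are convex.*

(ii) *For $\hat u\in\mathcal S$ near $\bar u$, the rank of $g'_{A_+}(\hat x)$ is constant and $\nabla^2_{xx}L(\hat u)$ is positive semidefinite on $\ker g'_{A_+}(\hat x)$.*

(iii) *The error bound (4.2) holds, $A=A_+$, and $\nabla^2_{xx}L(\bar u)$ is positive semidefinite on $\mathcal C$.*

*Proof.* In case (i), take $\Gamma=0$.

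In case (ii), the positive singular values of $g'_{A_+}(\hat x)$ are bounded away from zero. Hence the component $\xi_1$ of $\xi$ orthogonal to the kernel is $O(\|g'_{A_+}(\hat x)\xi\|)$. The quadratic form in (4.3) is at least $-2\|\nabla^2_{xx}L(\hat u)\|\|\xi\|\|\xi_1\|$, and the claim follows.

In case (iii), the KKT system reduces near $\bar u$ to the smooth equation

$$
F(x,\lambda_A):=\big(f'(x)+g_A'(x)^{\mathrm T}\lambda_A,\ g_A(x)\big)=0,
$$

and (4.2) gives a local Lipschitz error bound for it. By [1], such a bound forces the rank of $F'$ to be locally constant on the solution set. As $F'$ is symmetric, its number of negative eigenvalues is locally constant there too.

That number equals $\operatorname{rank}g_A'(\hat x)$ plus the number of negative eigenvalues of $\nabla^2_{xx}L(\hat u)$ on $\ker g_A'(\hat x)$; see [4]. The second term vanishes at $\bar u$, and the first cannot be smaller at nearby points than at $\bar u$. Both are therefore constant, and case (ii) applies. □

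From now on, (A) or (B) is assumed. For $u$ near $\bar u$ with $\rho=\rho(u)>0$, choose $\hat u=(\hat x,\hat\lambda)\in\mathcal S$ with

$$
\|u-\hat u\|=O(\rho)=o(t). \tag{4.4}
$$

Under (A) we take $\hat x=\bar x$, as (4.1) permits. All asymptotic estimates in this subsection refer to $\rho\to0$. They are uniform over $u$ in a neighborhood of $\bar u$ and over admissible triples. We abbreviate $g=g(x)$ and $f'=f'(x)$, and set

$$
\iota=\tfrac12\min\{(a+2-q-\gamma)/2,\ 2-q-\gamma/2\}\in(0,\gamma/2).
$$

Subproblem (2.2) is of the form (2.5) with $b=g$, $c=f'+2\beta G_J^{\mathrm T}g_J$, and

$$
H=W+2\beta_0I+2\beta G_J^{\mathrm T}G_J\succeq\rho^aI+\beta G_J^{\mathrm T}G_J. \tag{4.5}
$$

**LEMMA 4.2.** *If $u\notin\mathcal S$ is close enough to $\bar u$, an admissible triple exists. For every admissible triple, $g_J(\hat x)=0$, and the hypotheses of Theorem 3.2 hold with*

$$
\hat z=(\hat x-x,\,-g(\hat x),\,\hat\lambda),\qquad\eta=\rho^\iota .
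$$

*Proof.* For a triple of type (I), (4.4) gives $\hat\lambda_i\ge t/2$ for $i\in J$. Hence $g_J(\hat x)=0$.

Assume (B). Let $J$ be as in (I), so that $J\supset A_+$, and let $\beta=\rho^{-a}\ln(1/\rho)$. For a unit vector $\xi$, (4.3) and (4.4) give

$$
\langle W\xi,\xi\rangle+\beta\|G_J\xi\|^2\ge\beta\|G_J\xi\|^2-\Gamma\|G_J\xi\|-O(\rho)\ge-\frac{\Gamma^2}{4\beta}-O(\rho)\ge-\rho^a .
$$

Thus $(\rho^a,\beta,J)$ is admissible, and type (II) does not occur.

Assume (A). By (4.1), the set $J$ in (II) equals $A$, so again $g_J(\hat x)=0$. Since $\ker g_A'(\bar x)\subset\mathcal C$, Finsler's lemma provides $\bar\beta\ge0$ such that $W+\bar\beta G_A^{\mathrm T}G_A$ is uniformly positive definite near $\bar u$. So if no triple of type (I) is admissible, then $(0,\bar\beta,A)$ is.

It remains to verify the hypotheses of Theorem 3.2. Condition (3.3) follows from (2.4) and (4.4). By Taylor's formula,

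$$
R_2(\hat z)=g+G\hat p-g(\hat x)=O(\rho^2),
$$

and in particular $g_J+G_J\hat p=O(\rho^2)$. Furthermore,

$$
R_1(\hat z)=\big(f'+W\hat p+G^{\mathrm T}\hat\lambda\big)+2\beta_0\hat p+2\beta G_J^{\mathrm T}(g_J+G_J\hat p).
$$

The first term equals $\nabla_xL(\hat u)+O(\rho^2)=O(\rho^2)$. By (4.5), the $H^{-1}$-norms of the three terms are $O(\rho^{2-a/2})$, $O(\rho^{1+a/2})$, and $O(\sqrt\beta\,\rho^2)$. Since $a<1$, their sum is $O(\rho^{1+a/2})$.

Finally, $\sqrt{\tau_*}\,t=\rho^{(q+\gamma)/2}$, $\tau_*t^{3/2}=\rho^{q+\gamma/2}$, and $M$ is bounded. The choice of $\iota$ therefore gives (3.4). □

**PROPOSITION 4.3.** *For $u\notin\mathcal S$ close enough to $\bar u$, the next iterate $u^+=(x+p,\mu)$ is well defined, and*

$$
\|u^+-u\|=O(\rho^{\gamma/2}),\qquad\|p\|^2=o(\rho^q),\qquad\rho(u^+)=O\big(\rho^{\nu_*}\ln(1/\rho)\big). \tag{4.6}
$$

*Proof.* By Lemma 4.2, Theorem 3.2 applies, with $\Lambda\le1+\sqrt m$. Put $E=\rho^{(q+\gamma)/2}$, and note that $\tau_*t=\rho^q\le E$.

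We have $\tilde p=O(\rho)$ and $\tilde\mu-\lambda=O(t)$. By (2.1), $\rho\le E\rho^{-a/2}$. Hence (3.6), (3.7), and (4.5) give

$$
\|p\|=O(E\rho^{-a/2}),\qquad\|\mu-\lambda\|=O(\rho^{\gamma/2}).
$$

Since $a<\gamma<q$, the first two estimates in (4.6) follow, and so does

$$
\|p\|\,\|u^+-u\|+\beta_0\|p\|=O(E). \tag{4.7}
$$

From (2.4) and $g_J=O(\rho)$ we obtain $R_1(z^0)=O((1+\beta)t)$ and $R_2(z^0)=O(t)$. The output $z$ of the solver therefore satisfies

$$
R_1(z)=O((1+\beta)\rho^q),\qquad g+Gp+s=O(\rho^q). \tag{4.8}
$$

It follows that $-g(x+p)=s+O(\rho^q)$, and (3.8) gives

$$
\min\{\mu,-g(x+p)\}=O(E). \tag{4.9}
$$

We next show that

$$
\beta\|g_J+G_Jp\|=O\big(\rho^{\nu_*}\ln(1/\rho)\big). \tag{4.10}
$$

For type (I), each $i\in J$ has $\hat\mu_i\ge t/2$ and $\tilde s_i\le3\rho^q$. By (3.9), $s_i=O(\rho^q)$. By (4.8), the left-hand side of (4.10) is then $O(\beta\rho^q)=O(\rho^{q-a}\ln(1/\rho))$.

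For type (II), we use

$$
g_J+G_J\tilde p=\tau_*(g_J+G_Jp^0)+(1-\tau_*)(g_J+G_J\hat p)=O(\rho^q)
$$

and $\sqrt\beta\,\|G_J(p-\tilde p)\|\le\|p-\tilde p\|_H=O(E)$. The left-hand side of (4.10) is then $O(\beta\rho^q+\sqrt\beta E)$, with $\beta\le\ln(1/\rho)$. This proves (4.10) in both cases.

By Taylor's formula,

$$
\begin{aligned}
\nabla_xL(u^+)&=f'+Wp+G^{\mathrm T}\mu+O(\|p\|\,\|u^+-u\|)\\
&=R_1(z)-2\beta_0p-2\beta G_J^{\mathrm T}(g_J+G_Jp)+O(\|p\|\,\|u^+-u\|).
\end{aligned}
$$

Together with (4.7)–(4.10), this gives the last estimate in (4.6). □

### 4.2. Rate of convergence and number of minor iterations

Write $\rho_k=\rho(u^k)$, and let $N_k$ be the number of iterations of Algorithm 2.2 at major iteration $k$.

**THEOREM 4.4.** *Let $f$ and $g$ have Lipschitz second derivatives near $\bar x$. Let $\bar u=(\bar x,\bar\lambda)\in\mathcal S$ satisfy (A) or (B), and let $\gamma,q,a$ satisfy (2.1).*

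*Then, for every $u^0$ close enough to $\bar u$ and any choice of admissible triples, Algorithm 2.1 is well defined. It either stops at a KKT point or generates a sequence with the following properties.*

(i) *The sequence converges to some $u^*=(x^*,\lambda^*)\in\mathcal S$, and $\|u^k-u^*\|=O(\rho_k^{\gamma/2})$. Under (A), $x^*=\bar x$.*

(ii) *For every $\nu\in(1,\nu_*)$ and all large $k$,*

$$
\rho_{k+1}\le\rho_k^{\,\nu},\qquad\operatorname{dist}(u^{k+1},\mathcal S)\le\operatorname{dist}(u^k,\mathcal S)^\nu .
$$

(iii) *Let $m_0$ be the number of indices $i$ with $g_i(x^*)=\lambda_i^*=0$. There is a constant $C_*$, depending only on $\gamma,q,a$, such that for all large $k$,*

$$
N_k\le C_*\big(1+m_0\ln(1/\rho_k)\big).
$$

*As $\varepsilon\to0$, the total number of minor iterations needed to reach $\rho_k\le\varepsilon$ is at most*

$$
C_*\big(\ln\ln(1/\varepsilon)+m_0\ln(1/\varepsilon)\big)+O(1).
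$$

*Proof.* By Proposition 4.3, there are $r,K>0$ such that, whenever $\|u-\bar u\|\le r$ and $u\notin\mathcal S$, the iteration is defined and

$$
\rho(u^+)\le\rho(u)/2,\qquad\|u^+-u\|\le K\rho(u)^{\gamma/2}.
$$

Take $u^0$ so close to $\bar u$ that $\|u^0-\bar u\|+K\rho_0^{\gamma/2}/(1-2^{-\gamma/2})\le r$. By induction, all iterates stay within distance $r$ of $\bar u$, and the step lengths are dominated by a geometric series. This proves (i), with the last assertion following from (4.1).

Since $\rho$ is locally Lipschitz and vanishes on $\mathcal S$, the error bound shows that $\rho_k$ and $\operatorname{dist}(u^k,\mathcal S)$ are of the same order. Thus (ii) follows from (4.6).

For (iii), let $\hat u^k$ be the point associated with $u^k$ in (4.4). Then $\hat u^k\to u^*$. For all but $m_0$ indices, $\hat s_i+\hat\mu_i$ therefore stays bounded away from zero. So the quantity $\Lambda$ at iteration $k$ satisfies

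$$
\Lambda_k\le\rho_k^\iota+\big(m_0+O(\rho_k^\gamma)\big)^{1/2}.
$$

Also $\ln(1/\tau_*)\le2\ln(1/\rho_k)$.

If $m_0\ge1$, then eventually $\Lambda_k\le2\sqrt{m_0}$, and (3.5) gives $N_k\le1+Cm_0\ln(1/\rho_k)$ with an absolute constant $C$.

If $m_0=0$, then eventually $\Lambda_k\le2\rho_k^\iota$, because $\iota<\gamma/2$. The denominator in (3.5) is then at least $(\iota/3)\ln(1/\rho_k)$ for large $k$, so $N_k\le1+6/\iota$.

Finally, by (ii) with $\nu=(1+\nu_*)/2$, the numbers $\ln(1/\rho_k)$ eventually grow at least geometrically with ratio $\nu$. Summing the bounds on $N_k$ over the indices with $\rho_k>\varepsilon$ gives the total count. □

*Remark* 4.1. If the limit is strictly complementary, the number of linear systems per major iteration is bounded, even though the active gradients may be dependent and the subproblems infeasible. A logarithmic term for $m_0>0$ is to be expected, since IP methods of this type converge only linearly on degenerate complementarity problems [24]. Part (iii) confirms the warmstarting conjecture of [17] in the following sense: the previous inexact solution, shifted as in (2.4), is a provably good interior starting point.

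*Remark* 4.2. In [17], IP iterates are "purified" by setting the smaller member of each pair $(s_i,\mu_i)$ to zero. By (3.8) and (4.8), our purified output satisfies the KKT system of (2.2) with residual $O(\rho^\nu)$ for every $\nu<\nu_*$. It thus passes a truncation test of the kind used there. What is new is that the accuracy is also limited from the other side.

The exponent $\nu_*$ approaches $6/5$ as $(\gamma,q,a)\to(4/5,\,8/5,\,2/5)$ within (2.1).

### 4.3. Acceptance of the unit stepsize

Fix a penalty parameter $K\ge0$, and let $\psi(x)=f(x)+K\|g(x)_+\|_1$, where $g_+=\max\{g,0\}$. With $p_k=x^{k+1}-x^k$, the predicted change of $\psi$ is

$$
D_k=\langle f'(x^k),p_k\rangle+K\big(\|(g(x^k)+g'(x^k)p_k)_+\|_1-\|g(x^k)_+\|_1\big).
$$

The solver starts slightly uphill, at $p^0=tf'(x)$, and truncation leaves a known fraction of this offset in the step. The offset dominates the second-order terms that cause the Maratos effect.

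**THEOREM 4.5.** *Let $\{u^k\}$ be an infinite sequence as in Theorem 4.4, and assume that $f'(x^*)\ne0$. Then, for every fixed $K\ge0$, we have $D_k<0$ for all large $k$, and*

$$
\frac{\psi(x^{k+1})-\psi(x^k)}{D_k}\to1 .
$$

*In particular, the full steps eventually satisfy the Armijo inequality with any constant in $(0,1)$.*

*Proof.* Consider first a single iteration, in the notation of section 4.1. We have $L(\hat u)=f(\hat x)$, $\nabla_xL(\hat u)=0$, and $\|x+p-\hat x\|^2=o(\rho^q)$. Expanding $L(\cdot,\hat\lambda)$ at $\hat x$ and $g$ at $x$ gives

$$
f(x+p)=f(\hat x)-\langle\hat\lambda,g+Gp\rangle+o(\rho^q).
$$

The relation $R_2(z)=\tau_*R_2(z^0)$ reads

$$
g+Gp=\tau_*(g+tGf')+(\tau_*s^0-s).
$$

Since $\hat\lambda\hat s=0$, estimate (3.9) gives $\langle\hat\lambda,\tau_*s^0-s\rangle=\langle\hat\lambda,\tilde s-s\rangle=o(\rho^q)$. Moreover, $\langle\hat\lambda,g\rangle=O(\rho)=o(t)$ and $G^{\mathrm T}\hat\lambda=-f'+O(\rho)$. Along the sequence, we conclude that

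$$
f(x^{k+1})=f(\hat x^k)+\rho_k^q\big(\|f'(x^*)\|^2+o(1)\big). \tag{4.11}
$$

Since $\hat x^{k-1}$ is feasible, (4.4) and (4.6) give

$$
f(\hat x^{k-1})\ge L(\hat x^{k-1},\hat\lambda^k)=f(\hat x^k)+O(\|\hat x^{k-1}-\hat x^k\|^2)=f(\hat x^k)+o(\rho_{k-1}^q).
$$

Using (4.11) for $k-1$ and $k$, together with $\rho_k=o(\rho_{k-1})$, we obtain

$$
f(x^k)-f(x^{k+1})\ge\rho_{k-1}^q\big(\|f'(x^*)\|^2+o(1)\big).
$$

By (4.8), the linearized constraints are violated by $O(\rho_k^q)$, and $\|p_k\|^2=o(\rho_k^q)$ by (4.6). Hence, for large $k$,

$$
D_k\le f(x^{k+1})-f(x^k)+O(\rho_k^q)\le-\tfrac12\|f'(x^*)\|^2\rho_{k-1}^q .
$$

Since $\psi(x^{k+1})-\psi(x^k)=D_k+O(\|p_k\|^2)$, the assertion follows. □

The theorem concerns the trajectory of full steps. Its first steps may increase $\psi$, so we do not claim that a monotone linesearch method always enters this regime.

## 5. Examples

In the first two examples, $\beta_0=\beta=0$ is admissible near the reference point. Algorithm 2.1 and exact SQP then have the same subproblem at any given point, and they differ only in how it is solved.

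*Example* 5.1 (infeasible subproblems). Consider

$$
\text{minimize } x^2/2\quad\text{subject to } x-x^2\le0,\quad-x\le0 .
$$

Hypothesis (A) holds at $\bar x=0$, $\bar\lambda=0$. In terms of $y=x+p$, the linearized constraint functions are

$$
l_1=x^2+(1-2x)y,\qquad l_2=-y.
$$

Since $l_1+(1-2x)l_2=x^2$, we have $\max\{l_1,l_2\}\ge x^2/3$ for all $y$ whenever $|x|<1/2$.

Thus (1.3) is infeasible at every small $x\ne0$. At $\lambda=0$ we have $\rho=O(|x|)$, so no solver can attain a constraint residual $o(\rho^2)$. Nevertheless, Theorem 4.4 applies for every $q\in(1,2)$.

*Example* 5.2 (solvable subproblems and linear convergence). Consider

$$
\text{minimize } x^2\quad\text{subject to } x^2\le0,\quad-x^2\le0 .
$$

This is the standard example of attraction to a critical multiplier [18], with its equality constraint split. Every $\bar\lambda\ge0$ is a multiplier, and (A) holds if $1+\bar\lambda_1-\bar\lambda_2>0$.

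For bounded $\lambda\ge0$ we have $\rho=O(|x|)$. A step that satisfies the linearized constraints up to $o(\rho^2)$ has $x^2+2xp=o(x^2)$, and so $x+p=(\tfrac12+o(1))x$. Exact SQP therefore cannot converge faster than linearly, whatever objective is used in the subproblem. The same is true of any version with bounded nonnegative multipliers and constraint residual $o(\rho^2)$. Algorithm 2.1 converges superlinearly. The upper limit $2$ for $q$ thus cannot be raised.

*Example* 5.3 (scope of hypothesis (B)). Consider

$$
\text{minimize } x_3x_4-x_4\quad\text{subject to } x_2^2-x_1\le0,\quad-x_1\le0,\quad x_4\le0,
$$

at the local solution $\bar x=0$ with $\bar\lambda=(0,0,1)$. Near $\bar u$,

$$
\mathcal S=\{u\mid x_1\ge x_2^2,\ x_4=0,\ \lambda_1=\lambda_2=0,\ \lambda_3=1-x_3\}.
$$

Each of the quantities $|\lambda_1+\lambda_2|$, $-\lambda_1$, $-\lambda_2$, $x_2^2-x_1$, $|x_4|$, and $|x_3-1+\lambda_3|$ is at most $\rho(u)$, which gives (4.2). On $\mathcal S$, the Hessian form is $2\xi_3\xi_4\ge-2\|\xi\||\xi_4|$, which gives (4.3). Hence Theorem 4.4 applies.

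Here the primal solutions are not isolated, the Hessian is indefinite, and strict complementarity fails. The piecewise error bound fails as well. On the piece where all three constraints are equalities, the point $x=(\varepsilon^2,\varepsilon,0,0)$, $\lambda=\bar\lambda$ has residual $\varepsilon^2$, while its distance to the solutions of that piece is at least $|\varepsilon|$.
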